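# STRAIGHT-THROUGH TRAINING OF NODE EMBEDDINGS HAS CRITICAL TEMPERATURE 2/3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep MinCut learns node embeddings by sampling communities and backpropagating a cut loss with the Straight-through Gumbel-Softmax. We ask at which temperatures $\tau$ the resulting biased gradient still points downhill on the expected mincut loss. The answer is: exactly when $\tau\le 2/3$. In this range, the cosine between the mean straight-through gradient and the true gradient is at least a positive absolute constant, for every graph, embedding and embedding size. At any higher temperature, the cosine can be arbitrarily close to $-1$, and the mean training dynamics can be periodic on graphs with seed nodes. The smallest embedding size at which descent can fail is $\exp(\Theta(1/(\tau-2/3)))$ near the threshold, and is three for $\tau\ge1$.

## 1 INTRODUCTION

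A node embedding is easier to interpret when its dimensions stand for communities. *Deep MinCut* (DMC) (Anonymous) obtains such embeddings by reading each one as a vector of logits. It samples a community for every node and penalizes the edges between communities.

Sampling is not differentiable, so DMC uses the Straight-through Gumbel-Softmax. The forward pass sees hard assignments, and the backward pass differentiates a softmax at temperature $\tau$. The authors of DMC acknowledge that this gradient is biased. Because low temperatures increase its variance, they fix $\tau=1$, with 128 dimensions.

A biased gradient may still be a descent direction. We therefore ask: *how high can the temperature be before straight-through training stops descending the mincut loss?* The mincut loss isolates the role of the temperature. It is linear in each node's assignment, so the usual linearization error of straight-through methods is absent. DMC also has one category per embedding dimension, which calls for an answer that is uniform in the number of categories.

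We show that the critical temperature is $2/3$. At or below it, the mean gradient makes a uniformly acute angle with the true gradient (Theorem 1). Above it, the two can be almost opposite, on any unweighted graph with a node of large degree (Theorem 2). We then determine how the failure depends on the embedding size (Theorem 3), and show that the same threshold decides whether training can cycle (Theorem 4).

## 2 RELATED WORK

**Gumbel-Softmax** is due to Jang et al. (2017) and Maddison et al. (2017). Its bias has mainly been studied as $\tau\to0$. For binary variables, Shekhovtsov (2021) proves a bias of $O(\tau^2)$ on linear losses and a variance of order $1/\tau$. Paulus et al. (2021) reduce the variance of the straight-through version without changing its mean, so our theorems also cover their estimator. Shekhovtsov (2023) finds its zero-temperature limit. Meng et al. (2026) expand the mean Jacobian at $\tau=0$, with coefficients that depend on the logits and the number of categories.

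Additive estimates of this kind do not give descent at a fixed temperature, because the true gradient can be arbitrarily small. Our bounds are relative and have absolute constants. Maddison et al. (2017) found $2/3$ to be a good temperature empirically. They used the relaxed estimator with few categories, and we do not claim to explain their finding.

**Descent with straight-through gradients.** Yin et al. (2019) prove a positive correlation with the true gradient for a two-layer network on Gaussian data. Closest to our question are Shekhovtsov & Yanush (2021), who give descent conditions for binary variables. They also show that the plain straight-through estimator, which has no noise in its backward Jacobian, is unbiased for multilinear losses. Liu et al. (2023) analyse that estimator for categorical variables, and observe that the Gumbel version works best with $\tau\le1$. Le & Ngo (2026) give a sign reversal for a nonlinear loss with noise-free selection.

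The reversal studied here needs no nonlinearity and cannot occur with two categories. To our knowledge, no positive temperature was previously known to guarantee descent for all logits and all numbers of categories.

## 3 EMBEDDINGS AND STRAIGHT-THROUGH GRADIENTS

**Graphs.** A graph is a symmetric matrix $A\in\mathbb R^{n\times n}$ with zero diagonal. Weights may be negative. Symmetrizing a directed graph does not change the loss below. Self-loops add only a constant to it, and we delete them before backpropagation. Some nodes may be *seeds*, whose community is fixed in advance.

**Mincut loss.** Every other node $v$ has an embedding $h_v\in\mathbb R^k$, a row of $H$. Let $g_v$ have independent standard Gumbel entries, independently across nodes. The row $P_v$ of the membership matrix $P$ is the one-hot vector of $\arg\max(h_v+g_v)$. Its mean is $p_v=\mathrm{softmax}(h_v)$. For a seed, $P_v=p_v$ is fixed. The mincut loss and its expectation are
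$$\mathcal L(P)=-\mathrm{Tr}(P^TAP),\qquad F(H)=\mathbb E\,\mathcal L(P)=-\sum_{u,v}A_{uv}\langle p_u,p_v\rangle .$$

**Straight-through gradient.** With $y_v=\mathrm{softmax}((h_v+g_v)/\tau)$, the backward pass returns
$$\widehat G_v=\tau^{-1}\big(\mathrm{diag}(y_v)-y_vy_v^T\big)\nabla_{P_v}\mathcal L(P).$$
Write $G=\mathbb E\widehat G$, and define
$$J_\tau(p_v)=\tau^{-1}\mathbb E\big[\mathrm{diag}(y_v)-y_vy_v^T\big],\qquad J_0(p)=\mathrm{diag}(p)-pp^T .$$
The vector $\nabla_{P_v}\mathcal L$ is independent of $g_v$. Hence
$$G_v=J_\tau(p_v)c_v,\qquad \nabla_vF=J_0(p_v)c_v,\qquad c_v=-2\sum_uA_{vu}p_u. \tag{1}$$
Norms are Euclidean unless marked otherwise.

**Scope.** Our positive results use only the first two identities in (1). They therefore hold for every loss that is affine in each row of $P$. This includes modularity and mincut with a quadratic balance penalty, once diagonal terms are removed. The normalized-cut formula in Algorithm 1 of DMC is not of this form. We study plain gradient steps on $H$, as for a lookup-table encoder, and make no claim about shared encoder weights or Adam.

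## 4 THE CRITICAL TEMPERATURE

We first state the guarantee at low temperatures and then show that its range cannot be extended. All proofs are in Appendix A.

### 4.1 DESCENT UP TO TEMPERATURE 2/3

**Theorem 1.** *Let $0<\tau\le2/3$. For every graph, embedding size $k$, embedding $H$ and non-seed node $v$,*
$$\langle G_v,\nabla_vF\rangle\ge\tfrac1{24}\|\nabla_vF\|^2,\qquad \|G_v\|\le11\,\|\nabla_vF\|.$$
*Moreover, $\|G_v-\nabla_vF\|\le C\tau^2\|\nabla_vF\|$ for an absolute constant $C$.*

Summing over nodes gives the same inequalities for $G$ and $\nabla F$. In particular, $\cos(G,\nabla F)\ge1/264$ whenever $\nabla F\ne0$. We have not optimized the constants.

### 4.2 ASCENT ABOVE TEMPERATURE 2/3

**Theorem 2.** *Let $\tau>2/3$ and $\varepsilon>0$. There are $k$ and $\Delta$ such that every unweighted, seedless graph of maximum degree at least $\Delta$ has an embedding $H\in\mathbb R^{n\times k}$ with*
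$$\cos(G,\nabla F)<-1+\varepsilon .$$

The worst-case cosine thus jumps from a positive value to $-1$. By continuity, the embeddings in Theorem 2 form an open set.

The value $2/3$ has a simple source. For $1/2<\tau<1$, the estimator multiplies the gradient coordinate of a community of small probability $p$ by a gain. This gain differs from its limit at $p=0$ by about $p^{1/\tau-1}$. Over $m$ communities of probability about $1/m$, these differences have Euclidean norm $m^{3/2-1/\tau}$. Gradient coordinates sum to zero, so the accumulated error can land on the node's dominant community. It stays bounded exactly when $\tau\le2/3$.

## 5 EFFECTS ON TRAINING

### 5.1 RELATION BETWEEN EMBEDDING SIZE AND TEMPERATURE

**Setup.** Say that *ascent occurs* at size $k$ if $\langle G,\nabla F\rangle<0$ for some graph and some $k$-dimensional embedding. Let $k^*(\tau)$ be the smallest such size. By Theorems 1 and 2, it is finite if and only if $\tau>2/3$.

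**Results.** The safe range of sizes shrinks quickly above the threshold.

**Theorem 3.** *Ascent occurs at every size $k\ge k^*(\tau)$. For $\tau\ge1$, we have $k^*(\tau)=3$. As $\tau\downarrow2/3$,*
$$\log k^*(\tau)=\Theta\Big(\frac1{\tau-2/3}\Big).$$

In particular, ascent occurs at $\tau=1$ and $k=128$.

### 5.2 CONVERGENCE AND CYCLES

**Setup.** We consider the stochastic iteration $H_{t+1}=H_t-\alpha\widehat G(H_t)$ and its mean flow $\dot H=-G(H)$.

**Results.** Up to the threshold, the bias leaves no error floor in the gradient norm, even without annealing.

**Corollary 1.** *Let $\tau\le2/3$ and $\alpha=N^{-1/2}$. Then $\frac1N\sum_{t<N}\mathbb E\|\nabla F(H_t)\|^2\le C_{A,\tau}N^{-1/2}$, where $C_{A,\tau}$ does not depend on $k$ or $H_0$.*

Above the threshold, one might hope that training minimizes some other objective. The next result rules this out in general, since no function strictly decreases around a closed orbit.

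**Theorem 4.** *The mean flow has a nonconstant periodic orbit on some graph with seeds if and only if $\tau>2/3$. The graph can be chosen with nonnegative weights and one seed per community.*

We do not claim that this orbit is attracting.

## 6 CONCLUSION

Straight-through Gumbel-Softmax is a descent method for the mincut loss, at all embedding sizes, exactly up to temperature $2/3$. Beyond that temperature it can point almost directly uphill and can cycle. These are worst-case statements. How often ascent is met from a random initialization remains open.

## REFERENCES

Anonymous. Unsupervised learning of node embeddings by detecting communities. Manuscript under double-blind review.

C. Borell. Complements of Lyapunov's inequality. *Math. Ann.* 205, 1973.

L. Bottou, F. Curtis, and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review* 60, 2018.

M. Crandall and P. Rabinowitz. The Hopf bifurcation theorem in infinite dimensions. *Arch. Rational Mech. Anal.* 67, 1977.

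L. James, A. Lijoi, and I. Prünster. Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* 36, 2009.

E. Jang, S. Gu, and B. Poole. Categorical reparameterization with Gumbel-Softmax. *ICLR*, 2017.

S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific J. Math.* 13, 1963.

A. T. Le and V. Ngo. AAC: Admissible-by-architecture differentiable landmark compression for ALT. arXiv:2604.20744, 2026.

L. Liu, C. Dong, X. Liu, B. Yu, and J. Gao. Bridging discrete and backpropagation: Straight-through and beyond. *NeurIPS*, 2023.

C. Maddison, A. Mnih, and Y. W. Teh. The Concrete distribution: A continuous relaxation of discrete random variables. *ICLR*, 2017.

Z. Meng et al. TRIDENT: Breaking the hybrid-safety-physics coupling for provably safe multi-agent reinforcement learning. arXiv:2606.18308, 2026.

M. Paulus, C. Maddison, and A. Krause. Rao-Blackwellizing the straight-through Gumbel-Softmax gradient estimator. *ICLR*, 2021.

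A. Shekhovtsov. Bias-variance tradeoffs in single-sample binary gradient estimators. *GCPR*, 2021.

A. Shekhovtsov. Cold analysis of Rao-Blackwellized straight-through Gumbel-Softmax gradient estimator. *ICML*, 2023.

A. Shekhovtsov and V. Yanush. Reintroducing straight-through estimators as principled methods for stochastic binary networks. *GCPR*, 2021.

W. Whitt. Uniform conditional variability ordering of probability distributions. *J. Appl. Probab.* 22, 1985.

P. Yin, J. Lyu, S. Zhang, S. Osher, Y. Qi, and J. Xin. Understanding straight-through estimator in training activation quantized neural nets. *ICLR*, 2019.

## A PROOFS

Throughout, $\beta=1/\tau$, $\xi$ is a standard exponential variable, and $W=\xi^{-\tau}$. Thus $\Pr(W>x)=1-\exp(-x^{-\beta})$. *Chebyshev's inequality* means that an increasing and a decreasing function of one random variable have nonpositive covariance.

### A.1 A FORMULA FOR THE MEAN GRADIENT

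**Lemma 1.** *Let $W_1,\dots,W_k$ be independent copies of $W$. Put $S=\sum_jp_jW_j$ and $q_i=p_iW_i/S$. Then $J_\tau(p)=\mathbb E\,J_0(q)$. Equivalently,*
$$(J_\tau c)_i=\sum_{j\ne i}w_{ij}(c_i-c_j),\qquad w_{ij}=\mathbb E[q_iq_j]. \tag{2}$$

*Proof.* Let $p=\mathrm{softmax}(h)$, and let $g,g'$ be independent Gumbel vectors. Apply the Gumbel-max trick to $\arg\max(h+g+\tau g')$ in two ways. Given $g$, its law is $\mathrm{softmax}((h+g)/\tau)$. Given $g'$, its law is $\mathrm{softmax}(h+\tau g')$, which equals $q$ with $W_i=e^{\tau g_i'}$. So these two vectors have the same mean. Differentiate in $h$. □

It follows that $J_\tau$ is smooth in $h$ and positive definite on $\mathbf 1^\perp$. It extends continuously to the closed simplex and vanishes at the vertices.

For $\tau<1$, define
$$\gamma=\mathbb EW=\Gamma(1-\tau),\qquad L(u)=\mathbb Ee^{-uW},\qquad \eta=-L'/L,\qquad \rho=\gamma/\eta-1 .$$
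Since $L$ is log-convex, $\eta$ decreases from $\eta(0)=\gamma$, and $\rho$ increases from $0$. For $p$ in the closed simplex and $t>0$, put
$$\eta_i=\eta(p_it),\qquad \Lambda=\sum_ip_i\eta_i,\qquad R(t)=\prod_iL(p_it).$$
Let $T$ be a random variable with $\Pr(T>t)=R(t)$. Its density is $\Lambda R$.

**Lemma 2.** *Let $\tau<1$. Then $e^{-\gamma t}\le R(t)\le L(t)$, and $\mathbb ET^r\le\Gamma(1+r)\Gamma(1+r\tau)$ for $r>0$. In particular, $\mathbb ET\le1$. Moreover,*
$$\frac{\mathbb ET^{3/2}}{\mathbb ET}\le\kappa:=\frac{\Gamma(5/2)\,\Gamma(1+3\tau/2)}{\Gamma(1+\tau)},$$
*and $\kappa<3/2$ for $\tau\le2/3$.*

*Proof.* We have $\eta(t)\le\Lambda\le\gamma$. Integrating gives the bounds on $R$ and shows that $R/L$ is nonincreasing. The function $L$ is the survival function of $\xi'\xi^\tau$, where $\xi'$ is an independent copy of $\xi$. This gives the moment bound. Chebyshev's inequality, under the density proportional to $L$, gives
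$$\frac{\mathbb ET^{3/2}}{\mathbb ET}=\frac32\,\frac{\int\sqrt t\,R}{\int R}\le\frac32\,\frac{\int\sqrt t\,L}{\int L}=\kappa .$$
By log-convexity, $\Gamma(x+\tau/2)/\Gamma(x)$ increases in $x$. If $\tau\le2/3$, then $1+\tau\le2-\tau/2$. Since $\Gamma$ increases on $[3/2,2]$, we get $\kappa\le\Gamma(5/2)/\Gamma(2-\tau/2)<\Gamma(5/2)/\Gamma(3/2)=3/2$. □

**Lemma 3.** *Let $\tau<1$ and $z=J_0(p)c$. Then $J_\tau(p)c=Mz$, where*
$$(Mz)_i=D_iz_i+\int_0^\infty tR\,p_i\eta_i\sum_j(\gamma-\eta_j)z_j\,dt,\qquad D_i=\mathbb E[T\eta(p_iT)]\le\gamma. \tag{3}$$
*The matrix $M$ is continuous in $p$ on the closed simplex.*

*Proof.* We use $S^{-2}=\int_0^\infty te^{-tS}dt$, a standard device for normalized random measures (James et al., 2009). It gives $w_{ij}=p_ip_j\int tR\,\eta_i\eta_j\,dt$ for $i\ne j$. Shift $c$ so that $\langle p,c\rangle=0$. Then $z_i=p_ic_i$, and (2) becomes
$$(J_\tau c)_i=\int_0^\infty tR\Big(\Lambda\eta_iz_i-p_i\eta_i\sum_j\eta_jz_j\Big)dt .$$
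Since $\sum_jz_j=0$, this is (3). Continuity follows by dominated convergence, using $R\le L$ and $\eta\le\gamma$. □

### A.2 COMPARISON WITH A GAMMA DISTRIBUTION

The main estimate is a square-root bound on $\rho$. Its proof uses the sign-change method of Karlin & Novikoff (1963) for relatively log-concave densities (Whitt, 1985). Our test function is not convex, so we match its sign changes to the density ratio by hand.

Let $K_s(x)=\frac12\int_{\mathbb R}e^{st-x\cosh t}dt$ be the modified Bessel function. It is even and log-convex in $s$. It satisfies
$$K_{s+1}(x)=K_{s-1}(x)+\frac{2s}xK_s(x),\qquad \int_0^\infty v^{s-1}e^{-\lambda v-u/v}dv=2(u/\lambda)^{s/2}K_s(2\sqrt{\lambda u}).$$

**Lemma 4.** *Let $\tau<1$, $0<\nu\le\beta-1$, $u>0$ and $x=2\sqrt{\nu\gamma u}$. Then*
$$\rho(u)\le\sqrt{\gamma u/\nu}\;\frac{K_{1-\nu}(x)}{K_\nu(x)} .$$
*If $\tau\le2/3$, then $\nu=1/2$ is allowed, and $\rho(u)\le\sqrt{2\gamma u}$.*

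*Proof.* Let $V$ have density $\gamma^{-1}\beta v^{\beta-2}e^{-v^\beta}$. This is the law of $1/W$ reweighted by $W/\gamma$. Hence
$$\mathbb EV=\mu:=1/\gamma,\qquad \frac{\mathbb E[Ve^{-u/V}]}{\mathbb E[e^{-u/V}]}=\frac1{\eta(u)} .$$
Let $Y$ be a Gamma variable with shape $\nu$ and rate $\nu\gamma$, so that $\mathbb EY=\mu$. By the Bessel identities,
$$\bar\mu:=\frac{\mathbb E[Ye^{-u/Y}]}{\mathbb E[e^{-u/Y}]}=\mu+\sqrt{\frac u{\nu\gamma}}\,\frac{K_{1-\nu}(x)}{K_\nu(x)}>\mu .$$
We must show that $1/\eta(u)\le\bar\mu$. For $0\le\theta<1$, put
$$\chi_\theta(v)=(v-\bar\mu)e^{-u/v}-\theta(v-\mu).$$
Then $\mathbb E\chi_\theta(Y)=0$ and $\mathbb E\chi_\theta(V)=\mathbb E\chi_0(V)$. The claim is that $\mathbb E\chi_0(V)\le0$.

The function $e^{-u/v}(v-\bar\mu)/(v-\mu)$ increases strictly from $0$ to $\infty$ on $(0,\mu)$, and from $0$ to $1$ on $[\bar\mu,\infty)$. Let $a_\theta<\mu$ and $b_\theta\ge\bar\mu$ be the points where it equals $\theta$, with $a_0=0$. Then $\chi_\theta\le0$ on $(a_\theta,b_\theta)$ and $\chi_\theta\ge0$ elsewhere. Both points are continuous in $\theta$. As $\theta\to1$, we have $b_\theta\to\infty$, while $a_\theta$ has a positive limit.

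The ratio of the densities of $V$ and $Y$ is
$$\omega(v)\propto v^{\beta-1-\nu}e^{\nu\gamma v-v^\beta}.$$
It is log-concave because $\nu\le\beta-1$. It is continuous on $[0,\infty)$ and tends to $0$ at infinity.

If $\omega(0)\ge\omega(\bar\mu)$, take $\theta=0$. Otherwise, the intermediate value theorem gives a $\theta$ with $\omega(a_\theta)=\omega(b_\theta)$. In both cases, log-concavity gives $\omega\ge\omega(b_\theta)$ on $(a_\theta,b_\theta)$ and $\omega\le\omega(b_\theta)$ on the rest of $(0,\infty)$. Therefore
$$\mathbb E\chi_0(V)=\mathbb E\big[\chi_\theta(Y)\,(\omega(Y)-\omega(b_\theta))\big]\le0. \qquad\square$$

### A.3 DESCENT

**Lemma 5.** *Let $\tau<1$ and $s,\varepsilon\ge0$. Suppose that $\rho(u)\le s\sqrt{\gamma u}+\varepsilon$ for all $u\ge 0$, and that $s\sqrt\gamma\,\kappa\le4$. Then*
$$\langle z,Mz\rangle\ge\left(\frac{1-s\sqrt\gamma\,\kappa/4}{1+\varepsilon+s\,\Gamma(5/2)}-\varepsilon\gamma\sqrt k\right)\|z\|^2 .$$

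*Proof.* Since $\gamma-\eta_j=\eta_j\rho(p_jt)$, we have $\langle z,Mz\rangle=\int tR\,(\Lambda N+ab)\,dt$, where
$$N=\sum_i\eta_iz_i^2,\qquad a=\sum_ip_i\eta_iz_i,\qquad b=\sum_j\eta_j\rho(p_jt)z_j .$$
Fix $t$ and suppose that $ab<0$. Replacing $z$ by $-z$ if needed, assume $a>0>b$. Split $N=N_++N_-$ and $\Lambda=\Lambda_++\Lambda_-$ according to whether $z_i>0$ or $z_i\le0$. Discard the negative terms of $a$ and the positive terms of $b$. Cauchy–Schwarz and $p_i^2\le p_i$ give
$$a\le\sqrt{\Lambda_+N_+},\qquad |b|\le s\sqrt{\gamma t\,\Lambda_-N_-}+\varepsilon\gamma\sqrt k\,\|z\| .$$
Also $a\le\Lambda\|z\|$, $\sqrt{\Lambda_+\Lambda_-}\le\Lambda/2$ and $\sqrt{N_+N_-}\le N/2$. Hence
$$ab\ge-\tfrac s4\sqrt{\gamma t}\,\Lambda N-\varepsilon\gamma\sqrt k\,\Lambda\|z\|^2 .$$
This also holds when $ab\ge0$. Integrating and using $\mathbb ET\le1$, we obtain
$$\langle z,Mz\rangle\ge\sum_iz_i^2\Big(D_i-\tfrac s4\sqrt\gamma\;\mathbb E[T^{3/2}\eta(p_iT)]\Big)-\varepsilon\gamma\sqrt k\,\|z\|^2 .$$
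Apply Chebyshev's inequality under the law of $T$ reweighted by $T$. With Lemma 2, it gives $\mathbb E[T^{3/2}\eta(p_iT)]\le\kappa D_i$. Finally,
$$D_i\ge\mathbb E\frac{\gamma T}{1+\varepsilon+s\sqrt{\gamma T}}\ge\mathbb E\frac{\xi}{1+\varepsilon+s\sqrt\xi}\ge\frac1{1+\varepsilon+s\,\Gamma(5/2)} .$$
The second step holds because $\gamma T$ stochastically dominates $\xi$. The third is Jensen's inequality under the density $xe^{-x}$. □

*Proof of Theorem 1.* By (1) and Lemma 3, we have $G_v=Mz$ with $z=\nabla_vF$. For $\tau\le2/3$,
$$\gamma\le\Gamma(1/3)<2.68,\qquad \sqrt{2\gamma}<2.32,\qquad \kappa<3/2,\qquad \mathbb ET^{3/2}\le\Gamma(5/2)<1.33 .$$
By Lemma 4, Lemma 5 applies with $s=\sqrt2$ and $\varepsilon=0$. The numerator there exceeds $1/8$ and the denominator is less than $3$. This proves the first inequality.

In (3), the vector $(p_i\eta_i)_i$ has norm at most $\Lambda$. By Lemma 4, the vector $(\gamma-\eta_j)_j$ has norm at most $\gamma\sqrt{2\gamma t}$. Thus $\|M\|\le\gamma+\gamma\sqrt{2\gamma}\,\mathbb ET^{3/2}<11$, which is the second inequality.

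For the third, it now suffices to treat $\tau\le1/4$. Put
$$I_r=\mathbb E[W^re^{-uW}]=\int_0^\infty x^{-r\tau}\psi(x)\,dx,\qquad \psi(x)=e^{-x-ux^{-\tau}} .$$
For an integrable log-concave $\psi$, the map $s\mapsto\Gamma(s)^{-1}\int_0^\infty x^{s-1}\psi(x)\,dx$ is log-concave on $(0,\infty)$ (Borell, 1973). Therefore
$$(1/\eta)'=\frac{I_0I_2}{I_1^2}-1\le\frac{\Gamma(1-2\tau)}{\Gamma(1-\tau)^2}-1=:\sigma^2=O(\tau^2),$$
and so $\rho(u)\le\sigma^2\gamma u$. The integral term in (3) then has norm at most $\gamma^2\sigma^2\,\mathbb ET^2\,\|z\|=O(\tau^2)\|z\|$. Arguing as in Lemma 5, the diagonal term satisfies
$$1-2\sigma^2\le\mathbb E\frac{\xi}{1+\sigma^2\xi}\le D_i\le\gamma\,\mathbb ET\le\Gamma(1-\tau)\Gamma(1+\tau)=1+O(\tau^2).$$
Hence $\|Mz-z\|=O(\tau^2)\|z\|$. □

### A.4 ASCENT

Let $k=2m+1$. Split the communities into $\{0\}$ and two groups $\mathbb X,\mathbb Y$ of size $m$. Call a vector *grouped* if it is constant on $\mathbb X$ and constant on $\mathbb Y$.

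**Lemma 6.** *Let $\tau>2/3$. Over all $m$ and all grouped $p,c$ with $p$ in the open simplex, the infimum of $\cos(J_0c,J_\tau c)$ is $-1$. For $\tau\ge1$, a negative value occurs with $m=1$. For $\tau\le3/4$, a negative value occurs with $m\le\exp(C/(\tau-2/3))$, where $C$ is absolute.*

*Proof.* **Case $2/3<\tau<1$.** All constants in this case are independent of $m$, and can be chosen uniformly for $\tau\le3/4$. For small $u$, since $\beta<3/2$,
$$\begin{aligned}\gamma-\eta(u)&\ge L(u)\big(\gamma-\eta(u)\big)=\mathbb E[W(1-e^{-uW})]-\gamma\big(1-L(u)\big)\\&\ge\frac{\Pr(W>1/u)}{2u}-\gamma^2u\ \ge\ \frac{u^{\beta-1}}8 .\end{aligned} \tag{4}$$
Take the boundary point $p=\frac12e_0+\frac1{2m}\mathbf 1_{\mathbb X}$. Define the zero-sum vectors $z'=e_0-\mathbf 1_{\mathbb X}/m$ and $z''=\mathbf 1_{\mathbb X}-\mathbf 1_{\mathbb Y}$.

Lemma 2 gives $\int tR\,dt=\mathbb ET^2/2\le2$. So (3) implies, for every $z$,
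$$|(Mz)_i|\le\gamma|z_i|+2\gamma^2p_i\|z\|_1 .$$
Hence $\|Mz'\|=O(1)$, and $(Mz'')_i=O(1)$ for $i\ne0$. The remaining coordinate is
$$(Mz'')_0=\frac m2\int_0^\infty tR\,\eta(t/2)\Big(\gamma-\eta\big(\tfrac t{2m}\big)\Big)dt\ge c_1m^{2-\beta}$$
for large $m$, with $c_1>0$. To see this, restrict the nonnegative integrand to $1\le t\le2$, and use (4), $R\ge e^{-2\gamma}$ and $\eta(t/2)\ge\eta(1)$.

For $0<\varepsilon\le1$, set $z=z'-\varepsilon z''/\sqrt m$. Then $z_0=1$, and
$$\|z-e_0\|\le m^{-1/2}+\sqrt2\,\varepsilon,\qquad \|Mz+Qe_0\|=O(1)\quad\text{for some } Q\ge c_1\varepsilon\,m^{3/2-\beta}.$$
Letting $m\to\infty$ and then $\varepsilon\to0$ gives $\cos(z,Mz)\to-1$.

For $\varepsilon=1$, we get $\langle z,Mz\rangle\le-c_1m^{3/2-\beta}+O(1)$. Since $3/2-\beta\ge\tau-2/3$, this is negative for some $m\le\exp(C/(\tau-2/3))$.

By continuity of $M$, these strict inequalities persist at a nearby grouped $p$ in the open simplex. There, $c_i=z_i/p_i$ satisfies $J_0c=z$ and $J_\tau c=Mz$.

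**Case $\tau\ge1$.** Fix $m$ and take $p=p_0e_0+a\mathbf 1_{\mathbb X}+b\mathbf 1_{\mathbb Y}$ with $a,b\to0$. Fix $i\in\mathbb X$ and $j\in\mathbb Y$. Put $\varphi(b)=\mathbb E\min(1,bW)$. Since $\mathbb EW=\infty$, we have $\varphi(b)/b\to\infty$. We claim that
$$w_{0j}=\Omega(\varphi(b)),\qquad w_{ij}=o(\varphi(b)). \tag{5}$$

Let $S'=S-bW_j$ and $f(x)=x/(1+x)^2$. For $l\ne j$, we have $q_lq_j=(p_lW_l/S')\,f(bW_j/S')$. For all $x,s>0$,
$$\min(s,1/s)\,f(x)\le f(x/s)\le\max(1,1/s)\min(1,x).$$
Also $\mathbb Ef(bW)=\Omega(\varphi(b))$. Indeed, $f(x)\ge\min(1,x)/9$ on $[0,2]$, and $\Pr(bW>2)=O(\Pr(1<bW\le2))$. Since $W_j$ is independent of the other weights,
$$w_{0j}\ge\mathbb Ef(bW)\;\mathbb E\Big[\frac{p_0W_0}{S'}\min(S',1/S')\Big],\qquad w_{ij}\le\varphi(b)\;\mathbb E\Big[\frac{aW_i}{S'}\max(1,1/S')\Big].$$
Almost surely $S'\to W_0$. Once $p_0\ge1/2$, both brackets are bounded by the integrable variable $\max(1,2/W_0)$. The first expectation thus has a positive limit and the second tends to $0$. This proves (5).

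Now set $c=\frac3{ma}\mathbf 1_{\mathbb X}-\frac1{mb}\mathbf 1_{\mathbb Y}$. Let $b\to0$ so much faster than $a$ that $b/a\to0$ and $a\varphi(b)/b\to\infty$. By (2),
$$(J_\tau c)_i=w_{0i}c_i+mw_{ij}(c_i-c_j),\qquad (J_\tau c)_j=w_{0j}c_j-mw_{ij}(c_i-c_j).$$
Using (5), $w_{0i}\le1$, and the fact that coordinates sum to zero, we get
$$\frac b{w_{0j}}J_\tau c\to e_0-\frac{\mathbf 1_{\mathbb Y}}m,\qquad J_0c\to-2e_0+\frac{3\cdot\mathbf 1_{\mathbb X}-\mathbf 1_{\mathbb Y}}m .$$
The limiting cosine is $(-2+1/m)/\sqrt{(1+1/m)(4+10/m)}$. It is negative for $m=1$ and tends to $-1$ as $m\to\infty$. □

*Proof of Theorem 2.* Take $p,c$ from Lemma 6 with cosine below $-1+\varepsilon$. The cosine is continuous in $c$. It is unchanged by positive scaling of $c$ and by adding multiples of $\mathbf 1$. So we may assume that $-c$ is a probability vector. For every large enough integer $d$, we may then replace $c$ by $-2(d_1,\dots,d_k)$, with nonnegative integers $d_j$ summing to $d$.

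Let $v$ have degree $d$, and set $p_v=p$. Let every other $p_u$ tend to a one-hot vector, with $d_j$ neighbours of $v$ tending to community $j$. Then $c_v\to-2(d_1,\dots,d_k)$. All other rows of $G$ and $\nabla F$ tend to zero, because $J_\tau$ and $J_0$ vanish at the vertices of the simplex. Hence $\cos(G,\nabla F)$ is eventually below $-1+\varepsilon$. □

### A.5 EMBEDDING SIZE

*Proof of Theorem 3.* By (1) and the preceding proof, ascent occurs at size $k$ if and only if $\langle J_0c,J_\tau c\rangle<0$ for some $k$-dimensional $p$ and $c$. By continuity, this inequality survives the addition of communities of small probability. This proves the first claim. For $k=2$, the matrices $J_0$ and $J_\tau$ are positive multiples of each other, so $k^*\ge3$. Lemma 6 now gives $k^*=3$ for $\tau\ge1$, and the upper bound on $\log k^*$.

For the lower bound, let $\delta=\tau-2/3$ be small. Apply Lemma 4 with $\nu=\beta-1$. Put $r=K_{1-\nu}(x)/K_\nu(x)$ and $\theta=1-2\nu=3\delta/\tau$. Since $1-\nu=(1-\theta)\nu+\theta(\nu+1)$, log-convexity gives
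$$r\le(K_{\nu+1}/K_\nu)^\theta=(r+2\nu/x)^\theta\le(r+1/x)^\theta .$$
If $r\ge1$, the right side is at most $r^\theta(1+1/x)^\theta$. So in all cases $r\le(1+1/x)^{\theta/(1-\theta)}$.

For small $\delta$, we have $\theta/(1-\theta)\le5\delta$ and $x\ge\sqrt u$. Put $u_0=e^{-1/(100\delta)}$. For $u\ge u_0$, it follows that $r\le2^{5\delta}e^{1/40}$. Since $\nu\to1/2$ and $\sqrt2\,e^{1/40}<3/2$, we obtain $\rho(u)\le\frac32\sqrt{\gamma u}$ for $u\ge u_0$.

As $\rho$ is increasing, the bound on $\rho$ in Lemma 5 holds with $s=3/2$ and $\varepsilon=\frac32\sqrt{\gamma u_0}$. For small $\delta$, we have $s\sqrt\gamma\,\kappa/4<0.93$. If $k\le e^{1/(200\delta)}$, then $\varepsilon\gamma\sqrt k=O(e^{-1/(400\delta)})$. The coefficient in Lemma 5 is then positive, so $k^*>e^{1/(200\delta)}$. □

### A.6 CONVERGENCE AND CYCLES

*Proof of Corollary 1.* We follow the standard argument (Bottou et al., 2018). The function $F$ is bounded, $\nabla F$ is $\ell$-Lipschitz, and $\|\widehat G\|\le b$. These bounds depend only on $A$ and $\tau$, since the first two derivatives of softmax are bounded uniformly in $k$. By Theorem 1,
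$$\mathbb EF(H_{t+1})\le\mathbb EF(H_t)-\tfrac\alpha{24}\,\mathbb E\|\nabla F(H_t)\|^2+\tfrac12\ell\alpha^2b^2 .$$
Sum over $t<N$. □

For Theorem 4 we use Hopf's bifurcation theorem in the following form (see Crandall & Rabinowitz, 1977). Suppose that a smooth family of planar vector fields, indexed by $s$, has a common equilibrium. Suppose that the linearization there has positive determinant, and that its trace vanishes at $s_0$ with nonzero derivative. Then every neighbourhood of $s_0$ contains a parameter with a nonconstant periodic orbit.

*Proof of Theorem 4.* If $\tau\le2/3$, then $\dot F\le-\|\nabla F\|^2/24$ along the flow. On a periodic orbit, this forces $\nabla F=0$. Theorem 1 then gives $G=0$, so the orbit is constant.

Now let $\tau>2/3$. We first construct a planar cycle and then realize it on a graph.

**A planar cycle.** Take grouped $p^*,c$ from Lemma 6 with $\langle J_0c,J_\tau c\rangle<0$, and shift $c$ to have sum zero. Let $U$ be the plane of grouped zero-sum vectors. At any grouped $p$ in the open simplex, $J_0$ and $J_\tau$ preserve $U$ by symmetry and are positive definite on it.

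Choose an orthonormal basis $u_1,u_2$ of $U$ with $u_1$ parallel to $c$. Put $\lambda_i=\langle u_i,J_0J_\tau u_i\rangle$, evaluated at $p^*$. Then $\lambda_1<0$. A product of two positive definite operators has positive trace, so $\lambda_2>0$.

For $s>0$, let $B=s\,u_1u_1^T+u_2u_2^T$, and consider
$$\dot h=-J_\tau(p)\,B\,(p-p^*),\qquad p=\mathrm{softmax}(h),\quad h\in U. \tag{6}$$
At the equilibrium $p=p^*$, the linearization on $U$ is $-J_\tau BJ_0$. Its determinant is positive and its trace is $-(s\lambda_1+\lambda_2)$. Hopf's theorem applies at $s_0=\lambda_2/|\lambda_1|$. Fix $s>0$ for which (6) has a nonconstant periodic orbit $h(t)$.

**The graph.** Choose $C$ so large that $C\mathbf 1\mathbf 1^T-B$ and $b=C\mathbf 1+Bp^*$ have positive entries. The matrix $C\mathbf 1\mathbf 1^T-B$ is symmetric and has constant row sums. By the Birkhoff–von Neumann theorem, it equals $\sum_\sigma a(\sigma)\sigma$, where $\sigma$ ranges over the permutation matrices and $a\ge0$. Averaging with the transpose, we may assume that $a(\sigma)=a(\sigma^{-1})$.

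Create one seed for each community $j$, and two nodes $(\sigma,0),(\sigma,1)$ for each $\sigma$. Join $(\sigma,0)$ to $(\pi,1)$ with weight $a(\sigma^{-1}\pi)/2$. Join both copies of $\sigma$ to seed $j$ with weight $(\sigma b)_j/2$. The weights are nonnegative, and there are no self-loops.

Suppose that both copies of each $\sigma$ have embedding $\sigma h$. For either copy $v$, equation (1) gives
$$-c_v=\sum_\pi a(\sigma^{-1}\pi)\,\pi p+\sigma b=2C\mathbf 1-\sigma B(p-p^*).$$
Since $J_\tau(\sigma p)=\sigma J_\tau(p)\sigma^T$ and $J_\tau\mathbf 1=0$, we get $G_v=\sigma J_\tau(p)B(p-p^*)$. By (6), the embeddings $\sigma h(t)$ form a nonconstant periodic orbit of $\dot H=-G(H)$. □
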